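\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_{\rm sos}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Block-length dependent thresholds of polynomial-time\\ block-sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic determined how the weak threshold of $\ell_2/\ell_1$-optimization on Gaussian systems depends on the block-length $d$. The thresholds of this algorithm saturate as $d$ grows. We ask whether longer blocks keep helping other polynomial-time algorithms, and find that they do, at specific powers of the number $n$ of blocks. For every $j\ge2$ we give an explicit curve $\beta_j(\alpha)$ and a polynomial-time algorithm that works when $d\ge n^{j-3/2+\epsilon}$. For every right-hand side, it finds all solutions whose fraction of nonzero blocks is at most a given $\beta<\beta_j(\alpha)$. The algorithm needs $(1+1/j)^2$ equations per nonzero entry as the sampling ratio $\alpha$ tends to zero. We also derive matching upper bounds in the low-degree model for $\alpha\le1/2$: the curve cannot be exceeded while $d\le n^{j-1-\epsilon}$, and cannot be reached while $d\le n^{j-3/2-\epsilon}$.
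\end{abstract}

\noindent{\bf Index Terms: Linear systems of equations; block-sparse vectors; strong thresholds; list decoding; low-degree polynomials.}

\section{Introduction}

The basic problem of compressed sensing is to find a sparse solution of
\begin{equation}
Ax=y,\label{eq:system}
\end{equation}
where $A$ is an $M\times N$ matrix and $M<N$. In this paper $A$ has independent standard normal entries, and $M=\alpha N$ for a constant $\alpha\in(0,1)$. By \cite{CRT,Donoho}, minimizing $\|x\|_1$ subject to (\ref{eq:system}) recovers every $x$ whose fraction of nonzero entries is below a constant depending on $\alpha$.

The word \emph{every} matters here. Such a guarantee covers vectors chosen after $A$ has been seen, as is required in the correction of adversarial errors. We study how far guarantees of this kind can be pushed in polynomial time when the nonzero entries come in blocks.

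\section{Block-sparse signals and polynomial-time algorithms}

Let $N=dn$ and split $x\in\R^N$ into blocks $x_1,\dots,x_n\in\R^d$. The vector is \emph{$k$-block-sparse} if at most $k$ blocks are nonzero. We take $k=\beta n$ with a constant $\beta<\alpha$. The standard recovery algorithm \cite{SPH} is
\begin{equation}
\min\ \sum_{i=1}^n\|x_i\|\quad\text{subject to}\quad Ax=y.\label{eq:l2l1}
\end{equation}
Its weak threshold is the largest $\beta$ at which it recovers a fixed vector. Stojnic found this threshold for every $d$ \cite{St09,St13}. Its strong threshold is the largest $\beta$ at which it recovers all vectors. As $d\to\infty$, the weak and strong curves of \cite{St09,St10} tend to $1-\sqrt{1-\alpha}$ and $(1-\sqrt{1-\alpha})/2$. On the other hand, sparse solutions are unique up to $\beta=\alpha/2$, and there are finitely many of them up to $\beta=\alpha$.

Thus (\ref{eq:l2l1}) gains almost nothing once $d$ is a large constant. Our question is how the threshold depends on the block-length \emph{when the algorithm may be chosen freely}. To include $\beta>\alpha/2$, we ask the algorithm to find all $k$-block-sparse solutions, for all $y$.

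The answer involves the curves
\begin{equation}
\beta_j(\alpha)=\frac{\alpha(1-\delta_j)^2}{1-\alpha+\alpha(1-\delta_j)^2},\qquad
\delta_j=\frac{2}{j+1+\sqrt{(j+1)^2-4\alpha j}}.\label{eq:curves}
\end{equation}
They increase to $\alpha$, and $\beta_1$ is the limiting strong curve of (\ref{eq:l2l1}). For $j\ge2$ we show that $\beta_j$ is attained once $d\ge n^{j-3/2+\epsilon}$. We also prove low-degree bounds that match both the curve and the exponent. The table shows the ranges of $d$ on which the two bounds meet.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$j$&block-length&$\beta_j(0.2)$&$\beta_j(0.5)$&$\lim_{\alpha\to0}\alpha/\beta_j$\\\hline
1&algorithm (\ref{eq:l2l1}), for comparison&0.053&0.146&4\\
2&$n^{1/2+\epsilon}\le d\le n^{1-\epsilon}$&0.096&0.276&9/4\\
3&$n^{3/2+\epsilon}\le d\le n^{2-\epsilon}$&0.120&0.342&16/9\\
4&$n^{5/2+\epsilon}\le d\le n^{3-\epsilon}$&0.136&0.379&25/16
\end{tabular}
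\end{center}

We briefly describe the closest earlier work. Donoho, Johnstone and Montanari \cite{DJM} showed that the threshold of message passing with James--Stein shrinkage tends to $\beta=\alpha$ for long blocks. Their signal is independent of $A$, and our upper bounds indicate that this assumption is essential for blocks of constant length. Batches are also known to help in list-decodable regression \cite{DJKS,DKKLP}. Those results allow corrupted covariates and do not address sharp thresholds in the proportional regime.

Several of our tools are borrowed. The search in our algorithm is a weak regularity argument \cite{FK}, an approach applied to decoding in \cite{JST}. We use the conditioning method of \cite{BM} and a sum-of-squares bound modeled on tensor PCA \cite{HSS}. The upper bound is a quiet planting in the sense of \cite{BKW}. It matches spectral moments by orthogonal polynomials, as was done for regular graphs in \cite{BMR}.

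Section \ref{sec:key} collects the theorems we rely on. Section \ref{sec:lower} constructs the algorithm. Section \ref{sec:upper} constructs the hard instances and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:disc} discusses its consequences and limits.

\section{Key theorems}\label{sec:key}

An event has \emph{overwhelming probability} if its complement has probability exponentially small in $N$. Constants $c,C>0$ do not depend on $n$ or $d$. We use real arithmetic and count eigendecompositions and semidefinite programs of polynomial size, including (\ref{eq:l2l1}), as polynomial-time operations.

Let $Q$ be the orthogonal projector onto the row space of $A$, and put $U=Q-\alpha I$. Knowing $(A,y)$ is the same as knowing $(A,Qx)$. We have
\begin{equation}
U^2=(1-2\alpha)U+\alpha(1-\alpha)I.\label{eq:U}
\end{equation}
A vector $g\in\R^n$ acts on $\R^N$ as a \emph{multiplier}, by $(gv)_i=g_iv_i$. We write $\varphi(g)=n^{-1}\sum_i g_i$ and call $g$ \emph{centered} if $\varphi(g)=0$. Finally, set
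\[
\ell(v)=\frac1{\sqrt n}\sum_i\|v_i\|,\qquad
\theta=\sqrt{\frac{\beta(1-\alpha)}{\alpha(1-\beta)}},\qquad \delta=1-\theta.
\]
In this notation
\begin{equation}
\beta<\beta_j(\alpha)\iff\delta>\delta_j\iff 1-(j+1)\delta+\alpha j\delta^2<0.\label{eq:cond}
\end{equation}

\begin{theorem}[\cite{Gordon}]\label{thm:gordon}
Fix $\tau>0$ and let $g\in\R^N$ be standard normal. If a closed set $S$ of unit vectors satisfies $\E\sup_{w\in S}\ip gw\le(1-\tau)\sqrt M$, then $S\cap\ker A=\emptyset$ with overwhelming probability.
\end{theorem}

\begin{theorem}[\cite{GM}]\label{thm:conc}
If a subset of $SO(N)$ has Haar measure at least $1/2$, then its $R$-neighborhood in the Frobenius norm has measure at least $1-2e^{-cR^2N}$, where $c$ is absolute.
\end{theorem}

\begin{theorem}[\cite{Tropp}]\label{thm:tropp}
Independent symmetric $p\times p$ random matrices $S_i$ of mean zero satisfy
\[
\E\Big\|\sum_i S_i\Big\|\le C\Big\|\sum_i\E S_i^2\Big\|^{1/2}\sqrt{\log 2p}+C\big(\E\max_i\|S_i\|^2\big)^{1/2}\log 2p.
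\]
\end{theorem}

The next lemma is a quantitative form of the long-block null-space estimate behind \cite{St09,St10}.

\begin{lemma}\label{lem:null}
Fix $\tau>0$ and let $d$ be large enough. With overwhelming probability, all $w\in\ker A$ and all sets $K$ of at most $\beta n$ blocks satisfy
\[
\ell(w_{K^c})\ge\big(\sqrt\alpha(1-\beta)\delta-\tau\big)\|w\|.
\]
\end{lemma}
\begin{proof}
We have $\E(\|g_i\|-\sqrt d)_+^2\le1$, so the set $\{\|w\|=1,\ \ell(w)\le t\}$ has Gaussian width at most $t\sqrt N+\sqrt n$. By Theorem \ref{thm:gordon}, every unit $w\in\ker A$ has $\ell(w)\ge\sqrt\alpha-\tau'$, for any fixed $\tau'>0$ and large $d$.

We may assume $|K|=\beta n$. Write $\ell(w_{K^c})=\sqrt{1-\beta}\sin\psi$ with $\psi\in[0,\pi/2]$. Then $\|w_K\|\le\cos\psi$, so $\sqrt\alpha-\tau'\le\sin(\psi+\arcsin\sqrt\beta)$. Up to an error that vanishes with $\tau'$, this gives
$\sin\psi\ge\sqrt{\alpha(1-\beta)}-\sqrt{\beta(1-\alpha)}=\sqrt{\alpha(1-\beta)}\,\delta$.
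\end{proof}

Applying the lemma to $w=x-Qx$ shows that
\begin{equation}
\|x\|\le C\|Qx\|\quad\text{for every $k$-block-sparse }x.\label{eq:inj}
\end{equation}

\section{Lower-bounding the threshold}\label{sec:lower}

Throughout this section $j\ge2$, $0<\epsilon<1/2$, $d\ge n^{j-3/2+\epsilon}$ and $\beta<\beta_j(\alpha)$. Since $\delta_j<1/j$, we may increase $\beta$ and assume $\delta\le1/j$.

The algorithm keeps an estimate $z$ of $x$ and an estimate $f\in[0,1]^n$ of the indicator of its support. We first show that $f$ can be improved whenever certain statistics of degree at most $2j-1$ detect its error. We then show that $z$ must be close to $x$ when no improvement is available.

\subsection{Certificates}

A \emph{connector} is a matrix $Ug_1Ug_2\cdots g_rU$, where $r\ge0$ and the $g_i\in[-1,1]^n$ are centered. For connectors $X_1,\dots,X_{s-1}$ and vectors $a,b$ of norm at most one, consider the polynomial
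\begin{equation}
T(h_1,\dots,h_s)=\ip{a}{h_1X_1h_2\cdots X_{s-1}h_sb}\label{eq:T}
\end{equation}
in variable multipliers $h_r\in[-1,1]^n$, of which $h_2,\dots,h_{s-1}$ are centered. Its \emph{shape} consists of $s$ and the lengths of the connectors.

Encode the constraints by $h_{r,i}^2+\tilde h_{r,i}^2=1$, and by $\varphi(h_r)=0$ for $1<r<s$. Write $p\preceq q$ if $q-p$ is a sum of squares modulo these relations, with degree bounded independently of $n$ and $d$. For a vector $v$ of polynomials, write $\sn v\le c$ if $\|v\|^2\preceq c^2$. The usual proofs give the triangle inequality and the rules
\[
\sn{Bv}\le\|B\|\sn v,\quad \sn{h_rv}\le\sn v,\quad
\sn{u\otimes v}\le\sn u\sn v,\quad \pm\ip uv\preceq\sn u\sn v.
\]

\begin{lemma}\label{lem:typical}
Fix a shape with $2\le s\le2j-1$, and fix $\tau>0$. If $a$, $b$ and the multipliers in the connectors are deterministic, then $\pm T\preceq\tau$ with probability $1-o(1)$, uniformly in these data.
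\end{lemma}
\begin{proof}
Put $p=n^{j-1}$, so that $p/N\le n^{-1/2}$. Gaussian matrices in this proof have entries of variance $1/N$, and $G_i$ denotes the $i$th block of rows of $G$. All estimates hold with probability $1-o(1)$.

\emph{Step 1: Gaussian approximation.} Let $u,v$ be two vectors of the form $Xh\cdots Xha$ or $Xh\cdots Xhb$. Suppose each has at most $j-1$ variable multipliers, all centered except possibly the rightmost. We claim that there are a Gaussian matrix $G$ with $O(p)$ columns and polynomial vectors $c,c'$ such that
\begin{equation}
\sn{u-Gc}+\sn{v-Gc'}=o(1),\qquad \sn c+\sn{c'}=O(1).\label{eq:gauss}
\end{equation}

Evaluate the two products simultaneously from the right, revealing $Q$ only where it is needed. At each stage $Q$ is known on an invariant subspace $\cE$ of dimension $O(p)$, and is uniformly distributed on $\cE^\perp$. Initially $\cE=0$. We maintain that each vector about to be multiplied by $U$ has a component in $\cE$ of sos-norm $o(1)$.

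Discard these components, and let $Y\subset\cE^\perp$ be the span of the coefficients of what remains. As $\dim Y=o(N)$, the compression of $U$ to $Y$ has norm $o(1)$. By (\ref{eq:U}) and invariance, $U|_Y/\sqrt{\alpha(1-\alpha)}$ is within $o(1)$ of a uniform isometry into $(\cE+Y)^\perp$. It can therefore be coupled within $o(1)$ to a Gaussian matrix $G$ independent of the past. Multiplication by $U$ thus produces $Gc$, up to $o(1)$, with $c$ multilinear and determined by the past. The new subspace $\cE+Y+QY$ has an orthonormal basis within $o(1)$ of $[B,G]$, where $B$ is an orthonormal basis of $\cE+Y$.

It remains to check that $\sn{[B,G]^TgGc}=o(1)$ for the next multiplier $g$. If $g$ is fixed, then $\|B^TgG\|$ and $\|G^TgG\|$ are $O(\sqrt{p/N})$, because $g$ is centered.

If $g$ is variable, the coefficients of $c$ span at most $p_1=n^{j-2}$ dimensions. After a rotation, $c$ uses only a submatrix $G'$ with at most $p_1$ columns. Append the other columns to $B$, which remains bounded and independent of $G'$. We have $nG_i'^TG_i'=I+o(1)$ for all $i$. Since $\sum_i g_i=0$, it follows that $\sn{G'^TgG'c}=o(1)$.

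Now put $\kappa=\sqrt{p/N}$. Only $O(\kappa n)$ blocks have $\|B_i\|_F^2>\kappa d$, and they contribute $O(\sqrt\kappa)$ to $\sn{B^TgG'c}$. Since $\sn{g\otimes c}=O(\sqrt n)$, the other blocks contribute at most
\[
C\Big\|n\sum_iB_i^TG_i'G_i'^TB_i\Big\|^{1/2}.
\]
The matrix inside has mean of norm $O(p_1/d)$, and its summands have norm $O(\kappa+(p_1+\log n)/d)$. It is $o(1)$ by Theorem \ref{thm:tropp}. This completes the induction. Concatenating the Gaussian matrices of all stages, padded to a fixed number of columns, gives (\ref{eq:gauss}).

\emph{Step 2: the middle multiplier.} If $s=2$, then $T=\ip{h_1a}{Gc'}+o(1)$. The vector $h_1a$ lies in a fixed space of dimension at most $n$, and the projection of $G$ onto that space has norm $o(1)$. This settles $s=2$.

If $s\ge3$, write $T=\ip u{gv}$ with $g=h_{\lceil s/2\rceil}$ and apply (\ref{eq:gauss}). Let $G$ have $p'$ columns, with $p\le p'=O(p)$, and put $M_i=nG_i^TG_i-I$. For every $\tau'>0$,
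\begin{equation}
\pm\ip{Gc}{gGc'}=\pm\frac1n\sum_ig_i\,c^TM_ic'
\preceq\tau'+\frac1{4\tau'}\ip{c\otimes c}{\mathcal M(c'\otimes c')},\qquad
\mathcal M=\frac1n\sum_iM_i\otimes M_i.\label{eq:cs}
\end{equation}
Let $\iota=\mathrm{vec}(I)/\sqrt{p'}$, let $\Pi$ project onto $\iota^\perp$, and put $\rho=1+p'/d=O(n^{1/2-\epsilon})$. Gaussian norm bounds give $\E\max_i\|M_i\|^4=O(\rho^4)$.

A symmetric random matrix $Z$ whose law is invariant under orthogonal conjugation satisfies
\[
\E\, Z\otimes Z=(\E Z_{11}Z_{22})I+(\E Z_{12}^2)(\mathrm{swap}+p'\iota\iota^T).
\]
Taking $Z=M_i$ and $Z=M_i^2$ gives $\|\Pi\,\E(M_i\otimes M_i)\Pi\|\le1/d$ and $\|\Pi\,\E(M_i^2\otimes M_i^2)\Pi\|\le2\E\|M_ie_1\|^4=O(\rho^2)$. By Theorem \ref{thm:tropp},
\[
\E\|\Pi\mathcal M\Pi\|\le\frac1d+C\rho\sqrt{\frac{\log n}n}+C\rho^2\frac{\log n}n=o(1).
\]
Also $\|\mathcal M\iota\|\le\|n^{-1}\sum_i M_i^2\|\le\max_i\|M_i\|\,\|G^TG+I\|=O(\rho)$. The component of $c\otimes c$ along $\iota$ is $\|c\|^2/\sqrt{p'}$, and $\rho/\sqrt{p'}=o(1)$. Hence the last term of (\ref{eq:cs}) is $\preceq o(1)$.
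\end{proof}

In the algorithm the data depend on $A$, so $T$ need not be small. However, it can be large only if $h_1$ correlates with one of a bounded number of directions.

\begin{lemma}\label{lem:reg}
Fix a shape with $1\le s\le2j-1$, and fix $\tau>0$. With overwhelming probability the following holds for all connectors of this shape, all $\|b\|\le1$ and all $a$ with $\max_i\|a_i\|\le n^{-1/2}$. There is a positive semidefinite $n\times n$ matrix $\Gamma$ such that
\begin{equation}
\tr\Gamma\le C/n,\qquad \pm T\preceq\tau+h_1^T\Gamma h_1.\label{eq:reg}
\end{equation}
Here $C$ may depend on the shape and on $\tau$.
\end{lemma}
\begin{proof}
We use induction on $s$. If $s=1$, then $T=\gamma^Th_1$ with $\|\gamma\|^2\le1/n$, and we take $\Gamma=\gamma\gamma^T/(4\tau)$.

Let $s\ge2$. The data have a $\tau$-net of size $e^{CN}$, where multipliers are compared in the maximum norm. Write $Q=OQ_0O^T$ with $O$ uniform in $SO(N)$. Apply Theorem \ref{thm:conc} to the event of Lemma \ref{lem:typical} at each point of the net, with $R$ a large constant, and take a union bound. With overwhelming probability, for \emph{every} choice of data there is a projector $Q'$ with $\|Q-Q'\|_F\le2R$ whose polynomial $T'$ satisfies $\pm T'\preceq O(\tau)$.

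Replacing the connectors one at a time gives
\[
T-T'=\sum_{r<s}\ip{u_r}{(X_r-X_r')v_r},\qquad u_r=h_rX_{r-1}^T\cdots X_1^Th_1a.
\]
Here $\sn{u_r},\sn{v_r}\le1$ and $\|X_r-X_r'\|_F=O(R)$. Deleting the singular values of $X_r-X'_r$ below $\tau$ costs $O(\tau)$. There remain $O(R^2/\tau^2)$ terms $\ip{u_r}\xi\ip{\xi'}{v_r}$, with unit vectors $\xi,\xi'$ and coefficients at most two.

Each $p=\ip{u_r}\xi$ has the form (\ref{eq:T}) with $r<s$ variables. By induction, $\pm p\preceq B:=\tau'+h_1^T\Gamma'h_1$, with $\tau'$ as small as we wish. The factor $q=\ip{\xi'}{v_r}$ satisfies $\pm q\preceq1$. Therefore
\[
2(B\pm pq)=(B+p)(1\pm q)+(B-p)(1\mp q)\succeq0.
\]
Sum these inequalities with $\tau'=\tau^3/R^2$, and rescale $\tau$.
\end{proof}

Finding $\Gamma$ in (\ref{eq:reg}) is a semidefinite program of polynomial size.

\subsection{The search}

Let $\clip(v)$ be the vector obtained by projecting each block of $v$ onto the ball of radius $n^{-1/2}$. A \emph{state} is a pair $(z,f)$ with $Az=y$ and $f\in[0,1]^n$. We give pairs the squared norm $\|z\|^2+\varphi(f^2)$. An \emph{expression} is a formula built from $z$ using $Q$, the multiplier $f$, $\clip$, and rational linear combinations.

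Fix an enumeration of the following countable family of \emph{tests}. Each assigns to a state a bounded number of directions. We normalize them and ignore zero vectors.
\begin{enumerate}
\item For an expression $v$, take the direction $((I-Q)v,0)$.
\item For an integer $i\ge0$, take the direction $(0,f^i)$.
\item Choose expressions $v,v'$, a rational $\tau>0$, and a shape with $s\le2j-1$ whose connectors have multipliers of the form $f^i-\varphi(f^i)$. Compute $\Gamma$ in (\ref{eq:reg}) for $a=\clip(v)$ and $b=v'/\max(1,\|v'\|)$. Take the directions $(0,\xi)$, where $\xi$ runs over the vectors of an orthonormal eigenbasis of $\Gamma$ with eigenvalues above $\tau/n$.
\end{enumerate}

The \emph{search of level $t$} starts at $(Qx,0)$. From each state it moves by $\pm1/t$ along every direction of the first $t$ tests, and then projects $f$ onto $[0,1]^n$. It explores this tree to depth $2t^2$ and lists all the vectors $z$ it meets. For fixed $t$ the list has bounded size.

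\begin{lemma}\label{lem:search}
For every $\tau_0>0$ there is a $t$ such that, with overwhelming probability, the following holds for all $x$ with $\|x\|\le1$ within distance $1/t$ of a $k$-block-sparse vector. The search of level $t$ lists a vector $z$ with $\|z-x\|\le\tau_0$.
\end{lemma}
\begin{proof}
Let $D$ be the indicator of the $k$ largest blocks of $x$. The squared distance from the initial state to $(x,D)$ is at most two. If $(x-z,D-f)$ has inner product at least $1/t$ in absolute value with a test direction, then one move lowers this squared distance by at least $1/t^2$. So the tree contains a state, no farther from $(x,D)$ than the initial one, at which all these inner products are below $1/t$.

Suppose the lemma fails. For each $t$ we can then choose $n\ge t$, a matrix $A$, a vector $x$ and such a state with $\|z-x\|>\tau_0$. We can require that $A$ satisfies Lemma \ref{lem:null} with $\tau=1/t$, and Lemma \ref{lem:reg} for the first $t$ tests.

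\emph{Step 1: passing to a limit.} Take limits along a free ultrafilter in $t$. Bounded sequences of vectors, modulo sequences tending to zero, form a Hilbert space. The operator $Q$ and all bounded sequences of multipliers act on it, and $\varphi$, $\ell$, $\clip$ pass to the limit. We have $Dx=x$ and $\varphi(D)=\beta$.

Put $h=D-f$, and let $\cD$ be the algebra of polynomials in $f$. Let $\cH_0$ be the closure of the set of expressions, and $\cG_0\subset\cH_0$ the closed span of $\clip(\cH_0)$. Both are $\cD$-invariant. The space $\cH_0$ is also $Q$-invariant and contains $Qx=Qz$. The first two kinds of tests give
\begin{equation}
x-z\perp\cH_0,\qquad \varphi(hg)=0\quad(g\in\cD).\label{eq:stall}
\end{equation}
It suffices to prove $x\in\cH_0$, since then $x=z$, a contradiction.

A \emph{word} is a vector $y_1\cdots y_mha$ with $m\ge0$ and $a\in\cG_0$, in which $y_1,\dots,y_m,h$ alternate between $U$ and centered multipliers. Its \emph{order} is one plus the number of multipliers $y_i$ outside $\cD$. For a test of the third kind, $h^T\Gamma h\le\tau+C/t^2$ before the limit, and $\tau$ is arbitrary. Consequently,
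\begin{equation}
\text{every word of order at most $2j-1$ is orthogonal to }\cH_0.\label{eq:words}
\end{equation}

\emph{Step 2: an orthogonal decomposition.} Consider the inner product of two words whose orders sum to at most $2j-1$. If one starts with $U$ and the other with a multiplier, move all factors to one side; the result is zero by (\ref{eq:words}). Otherwise multiply their first factors. Use (\ref{eq:U}) if these are $U$'s, and split the product into a centered part and a constant if they are multipliers. Only the constant can contribute, unless both words have $m=0$. By induction, the inner product vanishes unless the words have equal length and $\varphi(y_iy_i')\ne0$ for each pair of corresponding multipliers.

From now on use only words whose multipliers are either centered elements of $\cD$ or elements of $h\cD$. Call the latter, including the final $h$, \emph{$h$-factors}. By (\ref{eq:stall}), two such words of total order at most $2j-1$ are orthogonal unless they have the same sequence of types of factors.

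For $r\ge1$, consider the words with exactly $r$ $h$-factors. Let $\cJ_r$ be the closed span of those starting with an $h$-factor, and $\cG_r$ the closed span of the others. Then $\cJ_{r+1}=\overline{h\cG_r}$ for $r\ge0$, and the spaces
\[
\cH_0,\ \cJ_1,\ \cG_1,\ \dots,\ \cJ_{j-1},\ \cG_{j-1},\ \cJ_j
\]
are mutually orthogonal and $\cD$-invariant. By (\ref{eq:U}), $\cH_r=\cJ_r\oplus\cG_r$ is $Q$-invariant for $1\le r<j$.

Let $x^{(r)}$ be the projection of $x$ onto $\cH_r$ for $0\le r<j$, and put $x^{(j)}=x-\sum_{r<j}x^{(r)}$. Since $Qx\in\cH_0$, we have $Qx^{(r)}=0$ for $1\le r\le j$. Let $\eta_r$ and $\zeta_r$ be the projections of $x$ onto $\cJ_r$ and $\cG_r$. Note that $\|x^{(j)}\|\ge\|\eta_j\|$.

Put also $\eta_0=x^{(0)}-\zeta_0$. For every $R>0$ we have $0=\ip{\eta_0}{\clip(R\eta_0)}\ge\ell(\eta_0)-1/R$, so $\ell(\eta_0)=0$. Finally, $D=f+h$ and $Dh=(1-f)D$ show that $\cG_r\oplus\cJ_{r+1}$ is $D$-invariant. Hence
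\begin{equation}
(1-D)(\zeta_r+\eta_{r+1})=0\qquad(0\le r<j).\label{eq:supp}
\end{equation}

\emph{Step 3: the norms $\|\eta_r\|$ grow geometrically.} Fix $1\le r<j$. Write $x^{(r)}=e+e'$, where $e$ is the projection onto the closed span of the words in $\cG_r$ that start with $U$. Step 2 gives $\ip{e'}{Ue'}=0$ and $\ip e{(D-\beta)e}=0$. Thus $\|Ue'\|^2=\alpha(1-\alpha)\|e'\|^2$ and $\|De\|^2=\beta\|e\|^2$.

Taking the inner product of $Ux^{(r)}=-\alpha x^{(r)}$ with $e'$ gives $\alpha\|e'\|^2=-\ip e{Ue'}$. It follows that $\alpha\|x^{(r)}\|^2\le\|e\|^2$. On the other hand $\|e\|\le\|\zeta_r\|$, and $\|e\|^2=\ip{\zeta_r+\eta_{r+1}}{De}$ by (\ref{eq:supp}). Therefore
\[
\alpha\big(\|\eta_r\|^2+\|\zeta_r\|^2\big)\le\min\big\{\|\zeta_r\|^2,\ \beta\|\zeta_r\|^2+\beta\|\eta_{r+1}\|^2\big\}.
\]
The first bound says $\|\zeta_r\|^2\ge\alpha\|\eta_r\|^2/(1-\alpha)$. Inserting it in the second and using $\alpha>\beta$, we obtain
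\begin{equation}
\|\eta_r\|^2\le(1-\alpha)\|x^{(r)}\|^2,\qquad \|\eta_r\|\le\theta\|\eta_{r+1}\|\qquad(1\le r<j).\label{eq:growth}
\end{equation}

\emph{Step 4: the null-space inequality forbids this growth.} Let $g\in\cG_0\oplus\dots\oplus\cG_{j-1}$. We have $h^2=f(1-f)+(1-2f)h$, so Step 2 gives
\[
\|hg\|^2=\ip g{f(1-f)g}=\ip g{(1-D)fg}.
\]
Also $\varphi((1-D)f)=\varphi(f(1-f))\le\beta(1-\beta)$, by (\ref{eq:stall}) and concavity. Since $(1-D)hg=-(1-D)fg$, the Cauchy--Schwarz inequality yields
\begin{equation}
\ell((1-D)\eta)^2\le\beta(1-\beta)\|\eta\|^2\qquad(\eta\in\cJ_1\oplus\dots\oplus\cJ_j).\label{eq:ell}
\end{equation}

Take $c_r=r\theta^r$ and $w=\sum_{r=1}^jc_rx^{(r)}$, so that $Qw=0$. By (\ref{eq:supp}) and $(1-D)x=0$,
\[
(1-D)w=(1-D)\Big(-c_j\eta_0+\sum_{r=1}^j(c_r-c_{r-1})\eta_r\Big).
\]
Lemma \ref{lem:null} and (\ref{eq:ell}) now give
\begin{equation}
(1-\alpha)\delta^2\|w\|^2\le\theta^2\sum_{r=1}^j(c_r-c_{r-1})^2\|\eta_r\|^2=\sum_{r=1}^j(1-r\delta)^2E_r,\label{eq:w}
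\end{equation}
where $E_r=\theta^{2r}\|\eta_r\|^2$. By (\ref{eq:growth}), $0\le E_1\le\dots\le E_j$, and the left side is at least $\delta^2\sum_{r<j}r^2E_r+(1-\alpha)\delta^2j^2E_j$. Hence
\[
0\le\sum_{r=1}^j(1-2r\delta)E_r+\alpha j^2\delta^2E_j.
\]
For $0\le s<j$, the coefficients of $E_{s+1},\dots,E_j$ on the right sum to
\[
j\big(1-(j+1)\delta+\alpha j\delta^2\big)-s\big(1-(s+1)\delta\big).
\]
This is negative by (\ref{eq:cond}) and $\delta\le1/j$. Summation by parts forces all $E_r$ to vanish. Then $w=0$ by (\ref{eq:w}), and so $x=x^{(0)}\in\cH_0$.
\end{proof}

\subsection{Exact recovery}

\begin{lemma}\label{lem:exact}
With overwhelming probability, a polynomial-time algorithm finds all $k$-block-sparse solutions of (\ref{eq:system}), for all $y$.
\end{lemma}
\begin{proof}
Choose $\beta<\beta'<\beta_j(\alpha)$. By Lemma \ref{lem:null}, $\ell(w_{S^c})\ge c\|w\|$ for $w\in\ker A$ and $|S|\le\beta'n$. Put $s=\lfloor c^2n/16\rfloor$ and let $\kappa>0$ be a small constant. Fix a solution $x$ with block support $K$. Starting from $S=\emptyset$, we enlarge a set $S$ that lies mostly in $K$.

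Let $z$ minimize $\ell(z_{S^c})$ subject to $Az=y$, and put $w=z-x$. Let $J$ consist of the $s$ largest blocks of $x$ outside $S$, and let $m$ be the norm of the next largest. Optimality gives
\[
c\|w\|\le\ell(w_{S^c})\le2\ell(w_J)+2m\sqrt n\le\tfrac c2\|w\|+2m\sqrt n.
\]
Thus $\|w\|\le4m\sqrt n/c$. If $m=0$, we have found $x$.

Otherwise put $S'=S\cup\{i:\|z_i\|>4m/(c\sqrt\kappa)\}$. This adds at most $\kappa n$ blocks outside $K$. The vector $x'=x-z_{S'}$ is supported on $K\cup S'$ and has norm at most $C_\kappa m\sqrt n$, and $Ax'$ is known. Apply Lemma \ref{lem:search} to $x'$ with sparsity $\beta'$, using (\ref{eq:inj}) to normalize. For a small enough constant $\tau_0$, one candidate gives $\hat x$ with $\|\hat x-x\|\le m\sqrt{\kappa n}/2$. Add $\{i:\|\hat x_i\|>m/2\}$ to $S$. This adds at least $s-\kappa n$ blocks of $K$ and at most $\kappa n$ others.

For small $\kappa$, the process ends within $2n/s+1$ rounds, and $|K\cup S'|\le\beta'n$ throughout. The algorithm does not know $m$ or the right candidate. It tries all candidates and all level sets of the block norms of $z$ and $\hat x$. The resulting tree has polynomial degree and bounded depth. The algorithm outputs every $k$-block-sparse $z$ found in it.
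\end{proof}

\section{Upper-bounding the threshold}\label{sec:upper}

Let $\mathsf u$ be the uniform distribution on the unit sphere of the row space of $A$. A sample from $\mathsf u$ is within distance $\tau$ of a given subspace of dimension $kd$ with probability at most $C^M\tau^{M-kd}$. By a union bound, with overwhelming probability it is at a constant distance from $Qx$ for all $k$-block-sparse $x$. So any decoder with the guarantee of Lemma \ref{lem:search} distinguishes $\mathsf u$ from the measurements of nearly sparse vectors.

Call the parameters $(\alpha,\beta,d)$ \emph{low-degree hard} if for every $\tau>0$ there are $c>0$ and a random vector $x$, depending on the Gaussian matrix $A$, with the following properties. We have $\|Qx\|=1$; with probability $1-o(1)$, $x$ is within $\tau$ of a $k$-block-sparse vector; and
\begin{equation}
\E_A\sup_{\deg F\le n^c}\frac{\big|\E[F(Qx)\mid A]-\int F\,d\mathsf u\big|}{\|F\|_{L^2(\mathsf u)}}\le n^{-c}.\label{eq:hard}
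\end{equation}
This is the low-degree criterion of \cite{KWB}, in a form that lets the coefficients of $F$ be arbitrary functions of $A$.

\subsection{The planted vector}

Assume $\alpha+\beta\le1$, and write $\beta=k_0/n_0$ in lowest terms. Split the blocks into \emph{cells} of $n_0$ blocks, and select $k_0$ blocks uniformly and independently in each cell. Let $D$ be the indicator of the selected blocks, and put $h=D-\beta$. Set
\[
\bar\beta=\beta(1-\beta),\qquad \lambda_0=\alpha+\beta-2\alpha\beta,\qquad
\omega=\sqrt{\alpha(1-\alpha)\bar\beta},\qquad \lambda_\pm=\lambda_0\pm2\omega.
\]
Define polynomials in $\lambda$ by
\[
P_0=1,\quad P_1=\lambda-\beta,\quad P_2=(\lambda-\lambda_0)P_1-\alpha\bar\beta,\quad
P_{l+1}=(\lambda-\lambda_0)P_l-\omega^2P_{l-1}\quad(l\ge2).
\]
From $h^2=(1-2\beta)h+\bar\beta$ and $QU=(1-\alpha)Q$, induction gives on the row space
\begin{equation}
P_l(QDQ)=Qh(Uh)^{l-1}Q\qquad(l\ge1).\label{eq:P}
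\end{equation}
By Favard's theorem, the $P_l$ are orthogonal for a compactly supported probability measure $\mu$. The recurrence is eventually constant, so the support of $\mu$ contains $[\lambda_-,\lambda_+]\subset(0,\infty)$. We look for a polynomial
\begin{equation}
q(\lambda)=\lambda q_0(\lambda)=1+\sum_{l\ge L}\gamma_lP_l(\lambda),\qquad q_0\text{ a sum of squares}.\label{eq:q}
\end{equation}

\begin{lemma}\label{lem:q}
If $\beta>\beta_j(\alpha)$, then (\ref{eq:q}) has a solution with $L=2j$. If $\alpha+\beta_j(\alpha)<1$, it has a solution with $L=2j-1$ for all $\beta$ in a neighborhood of $\beta_j(\alpha)$.
\end{lemma}
\begin{proof}
We need $q\,d\mu$ and $d\mu$ to have the same moments of degree below $L$. The attainable moment vectors form a convex cone. If it misses the target, separation gives a nonzero polynomial $g$ of degree below $L$ with $\int g\,d\mu\le0$ and $\int g\lambda p^2d\mu\ge0$ for all polynomials $p$. The second condition forces $g\ge0$ on $[\lambda_-,\lambda_+]$.

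Gauss quadrature with $j$ nodes has positive weights and integrates $g$ exactly. Its nodes are the eigenvalues of the $j\times j$ tridiagonal matrix $J$ with diagonal $(\beta,\lambda_0,\dots,\lambda_0)$ and off-diagonal $(\sqrt{\alpha\bar\beta},\omega,\dots,\omega)$. In $J-\lambda_-I$ and $\lambda_+I-J$, the last $j-1$ rows and columns form positive definite matrices. The respective Schur complements are
\begin{align*}
\beta-\lambda_--\frac{j-1}j\frac{\alpha\bar\beta}\omega&=\frac{\beta}{j\theta^2}\big(1-(j+1)\delta+\alpha j\delta^2\big),\\
\lambda_+-\beta-\frac{j-1}j\frac{\alpha\bar\beta}\omega&>\alpha(1+\theta)\Big(1-\beta-\frac\beta\theta\Big)\ge0,
\end{align*}
where the last inequality is equivalent to $\alpha+\beta\le1$.

If $\beta>\beta_j$, all nodes lie in $(\lambda_-,\lambda_+)$. Then $g$ has $j$ double zeros, which is impossible for $L=2j$. If $\beta=\beta_j$, one node is $\lambda_-$ and the others are interior. Then $g$ has $2j-1$ zeros with multiplicity, which is impossible for $L=2j-1$. Normalizing $g$ and using compactness extends this last conclusion to nearby $\beta$.
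\end{proof}

Given $A$ and $D$, let $x^\circ$ be centered Gaussian with covariance $Dq_0(DQD)D$. It is $k$-block-sparse, and $z=Qx^\circ$ has covariance $\Sigma=q(QDQ)$.

\subsection{A moment estimate}

Let $e_1,e_2$ be a uniform orthonormal pair in the row space, and put $\xi=\sqrt{N/2}\,(e_1+\mathrm ie_2)$. Then $Q\xi=\xi$ and $\xi^T\xi=0$.

\begin{lemma}\label{lem:moment}
Suppose (\ref{eq:q}) holds with $L\ge3$, and $d\le n^{L/2-1-\epsilon}$. Then, for $1\le t\le n^c$,
\[
\E_{A,\xi}\big|\E_D(\xi^T\Sigma\xi)^t\big|^2\le(Ct)^{Ct}N^{-ct}.
\]
\end{lemma}
\begin{proof}
By (\ref{eq:P}), the left side expands into at most $C^t$ products with coefficients at most $C^t$. Each has two \emph{sides}: $t$ chains $\xi^Th(Uh)^{l-1}\xi$ with $L\le l\le\deg q$, and $t$ conjugate chains using an independent copy of $h$.

Call each occurrence of $h$ a \emph{letter} and each $U$ a \emph{link}. Let $p=O(t)$ be the number of letters. A letter has two matrix indices, called \emph{slots}. A slot is \emph{outer} if it is attached to $\xi$ or $\bar\xi$, and \emph{inner} otherwise. We omit factors $(Ct)^{Ct}$, which also bound the number of terms in the expansions below.

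\emph{Step 1: expansion.} Average over $D$ on each side by the moment--cumulant formula. This partitions the letters of each side into \emph{groups}, each of size at least two. The cumulant tensor of a group is diagonal in each letter and vanishes unless all indices lie in one cell. Its trace over any one letter is zero, because $h$ sums to zero in every cell.

An \emph{end pair} is a group of two letters that both have an outer slot. From its tensor subtract $\bar\beta N^{-1}\delta_{\rm out}\delta_{\rm in}$, where the Kronecker deltas join its two outer and its two inner slots. This changes nothing, since $\xi^T\xi=0$. As $\E h^2=\bar\beta I$, the corrected tensor vanishes when its two outer slots, or its two inner slots, are contracted.

Now write $(Q,\xi)=(OQ_0O^T,O\xi_0)$ with $O$ uniform in $O(N)$. The Weingarten formula \cite{CS} expresses the average as a sum over pairs $\pi,\sigma$ of perfect matchings of the $2p$ slots. The letters are contracted along $\pi$, and the links and the vectors $\xi,\bar\xi$ along $\sigma$. The coefficient is the $(\pi,\sigma)$ entry of the inverse of the matrix $(N^{p-\mathrm{dist}(\pi,\sigma)})$. Here $p-\mathrm{dist}(\pi,\sigma)$ counts the \emph{alternating cycles} of $\pi\cup\sigma$. At most $p^{2r}$ matchings lie at distance $r$ from a given one. For $N\ge4p^2$, the Neumann series and the triangle inequality therefore bound the coefficient by $2N^{-p}(2p^2/N)^{\mathrm{dist}(\pi,\sigma)}$.

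The matching $\sigma$ and the links form \emph{link cycles} and $2t$ \emph{paths} between outer slots. Each contributes at most $N$. In a nonzero term, every path joins the two sides because $\xi^TU^r\xi=0$. Every link cycle has at least two links because $\tr U=0$.

The matching $\pi$ and the letters form $\nu$ \emph{letter cycles}, which the groups join into $\nu'$ connected components. Their contribution is at most $d^\nu n^{\nu'}$. The corrections respect this bound: each raises $\nu$ and $\nu'$ by at most one and carries a factor $1/N$. A cycle of one letter survives only through a correction. That correction raises neither number, so it gains at least $N^{-1/2}$ per such cycle.

Call a letter cycle \emph{light} if it is not an entire component, and let $\Lambda$ count the light cycles. A cycle with exactly one letter from some side is light. We have $\nu-\nu'\ge\Lambda/2$. The assumption on $d$ gives $n^{-1/2}\le N^{-1/L-\epsilon'}$ for a constant $\epsilon'>0$.

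Define the size $|\mathcal O|$ of a letter, link or alternating cycle $\mathcal O$ as its number of letters, links or slots, respectively. There are $p-2t$ links. Collecting powers of $N$ bounds the term by $N^{t-W-\epsilon'\Lambda}$, where
\begin{equation}
W=\sum_{\text{cycles}}\Big(\frac{|\mathcal O|}2-1\Big)_++\sum_{\text{paths}}\frac{\#\text{links}}2+\frac\Lambda L.\label{eq:W}
\end{equation}
It remains to show that $W\ge t$ and $W-t+\Lambda\ge ct$.

\emph{Step 2: $W\ge t$.} We assign $1/2$ from (\ref{eq:W}) to each path. Call a path without links \emph{direct}; it is a $\sigma$-pair of outer slots. From each direct path, follow its two chains in parallel as follows. If the current two slots are not paired by both matchings, stop at their alternating cycle. Otherwise the next two letters or links lie in a common cycle or path. If that is a cycle of size two, cross it and continue from the two far slots; if not, stop there. Stop also on reaching the end of either chain.

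Call this route a \emph{ladder}, and the letter cycles it crosses its \emph{rungs}. Every rung is light and so carries $1/L$. The procedure is reversible. Hence two ladders share a rung only if they run through the same two entire chains in opposite directions. A ladder reaching the end of a chain has at least $L$ rungs, and takes its $1/2$ from them. A path with $r\ge1$ links stops at most $r-1$ of the remaining ladders, so its $r/2$ pays for them and for itself.

Suppose $m$ of the remaining ladders stop at a cycle of size $r\ge3$. Each touches two of its elements, one from each side. At least $2m-r$ elements are touched twice. Two ladders touching the same element arrive from opposite ends of its chain, so together they have at least $L-1$ rungs. For $r\ge4$, the cycle and these rungs therefore provide at least
\[
\frac r2-1+\frac{L-1}{2L}(2m-r)_+\ge\frac r4+\frac{2m-r}4=\frac m2.
\]
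For $r=3$ we have $m\le2$. The cycle provides $1/2$, and if $m=2$ the rungs provide at least $(L-1)/L\ge1/2$. Thus $W\ge t$.

\emph{Step 3: $W-t+\Lambda\ge ct$.} Let $m_0$ ladders without rungs stop at a cycle of size $r$. They touch disjoint elements, so $m_0\le r/2$. Define the \emph{surplus} of the cycle as $(r/2-1)_+-m_0/2$, and that of a path with $r$ links as $(r-1)_+/2$. Surpluses are nonnegative half-integers, and their sum is at most $W-t+\Lambda$.

Mark the slots of all light cycles, and of all cycles and paths with positive surplus. A cycle has surplus at least $r/4-1$, so at most $C(W-t+\Lambda)$ slots are marked. An unmarked slot can belong only to the following:
\begin{itemize}
\item a path with at most one link, or a link cycle of size two;
\item an alternating cycle of size two, or of size four with two direct paths;
\item a letter cycle of size two that is a group, or a letter cycle made of two end pairs from opposite sides, whose outer slots are joined across the sides by both matchings.
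\end{itemize}
In the last case the inner slots are also joined across the sides, since the corrected tensor would otherwise vanish.

Join two slots if they share a letter, a link, a $\pi$-pair or a $\sigma$-pair. We claim that every outer slot $o$ is within distance two of a marked slot. Suppose not.

If the path at $o$ has a link, its two $\sigma$-pairs are also $\pi$-pairs. One of them joins an outer slot to an inner slot of the other side, which the list excludes. If the path is direct but is not a $\pi$-pair, then $\pi(o)$ is outer. The letter cycle of $o$ is then an end pair with contracted outer slots, and the term vanishes.

Finally, suppose the path is direct and is a $\pi$-pair. The inner slot of the letter of $o$ is then joined to the other side by both matchings. The next two links must form a cycle of size two. So the second letter of the chain is joined by $\pi$ to the other side. Since $L\ge3$, this letter has no outer slot, and the list excludes this too.

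The graph has degree at most four and there are $4t$ outer slots. Hence at least $ct$ slots are marked.
\end{proof}

\begin{lemma}\label{lem:hard}
Under the assumptions of Lemma \ref{lem:moment}, the parameters are low-degree hard.
\end{lemma}
\begin{proof}
Consider homogeneous harmonic polynomials $F$ of degree $l$ on the row space, with the standard Gaussian $L^2$ norm. Put $T_l(F)=\E[F(z)\mid A]$. This functional vanishes for odd $l$.

The polynomial $F_\xi(v)=(\xi^Tv)^{2t}$ is harmonic, with squared norm $N^{2t}(2t)!$. Moreover, $T_{2t}(F_\xi)=(2t-1)!!\,\E_D(\xi^T\Sigma\xi)^t$. Harmonic polynomials of degree $2t$ form an irreducible representation of $O(M)$ of dimension at most $N^{2t}$. Schur's lemma gives
\[
\|T_{2t}\|^2\le\E_\xi\big|\E_D(\xi^T\Sigma\xi)^t\big|^2.
\]
By Lemma \ref{lem:moment}, $\E_A\sum_{1\le l\le n^c}\|T_l\|^2\le n^{-c'}$ for some $c,c'>0$.

We now move $z$ to a sphere. By (\ref{eq:P}) and asymptotic freeness of $Q$ and $D$ \cite{CS}, $\E\tr\Sigma=M+o(N)$. Fix a small $\kappa>0$. Theorem \ref{thm:conc} and Gaussian concentration give $|\|z\|^2-M|<\kappa M$, except with probability $e^{-cN}$.

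Put $R^2=(1+\kappa)M$. If $\|z\|<R$, run a Brownian motion in the row space from $z$, and let $\hat z$ be its exit point from the ball of radius $R$. Otherwise choose $\hat z$ uniformly on the sphere of radius $R$. With probability $1-o(1)$, the exit occurs before time $5\kappa/2$ and $\|\hat z-z\|^2\le3\kappa M$. Thus $x=(x^\circ+\hat z-z)/R$ satisfies $Qx=\hat z/R$ and is within $\sqrt{3\kappa}$ of a $k$-block-sparse vector.

A polynomial $F$ agrees on the sphere of radius $R$ with a sum $\sum_lF_l$ of homogeneous harmonic polynomials. Write $\|\cdot\|$ for the $L^2$ norm on this sphere. For $2l\le\kappa M$, the Gaussian norm of $F_l$ is at most $\|F_l\|$. The dimension bound also gives $|F_l(v)|\le\|v\|^l\|F_l\|$. Brownian motion preserves the means of harmonic functions, so
\[
\big|\E[F(\hat z)\mid A]-F_0\big|\le\|F\|\Big(\Big(\sum_l\|T_l\|^2\Big)^{1/2}+\sum_l\E\big[\|z\|^l1_{\|z\|\ge R}\mid A\big]\Big),
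\]
where the sums run over $1\le l\le n^c$. The mean of the $l$th term of the last sum is at most $(CN)^{l/2}e^{-cN}$. This proves (\ref{eq:hard}) after decreasing $c$.
\end{proof}

The two bounds together give our main result.

\begin{theorem}[Block-length dependent thresholds]\label{thm:main}
Let $A$ be an $\alpha dn\times dn$ matrix with independent standard normal entries, and let $k=\beta n$. Fix $0<\beta<\alpha<1$, an integer $j\ge2$ and $\epsilon>0$. Let $n\to\infty$, and let $\beta_j(\alpha)$ be as in (\ref{eq:curves}).
\begin{enumerate}
\item Suppose $\beta<\beta_j(\alpha)$ and $d\ge n^{j-3/2+\epsilon}$. There is a polynomial-time algorithm that, with overwhelming probability over $A$, finds all $k$-block-sparse solutions of $Ax=y$ simultaneously for all $y$. Nearly sparse vectors are approximated as in Lemma \ref{lem:search}.
\item If $\beta_j(\alpha)<\beta\le1-\alpha$ and $d\le n^{j-1-\epsilon}$, the parameters are low-degree hard.
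\item If $\alpha+\beta_j(\alpha)<1$, there is $\beta_j^-(\alpha)<\beta_j(\alpha)$ such that the parameters are low-degree hard whenever $\beta_j^-(\alpha)<\beta\le1-\alpha$ and $d\le n^{j-3/2-\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Lemmas \ref{lem:search} and \ref{lem:exact}. Part 2 follows from Lemmas \ref{lem:q} and \ref{lem:hard} with $L=2j$. The same lemmas with $L=2j-1$ give part 3 for $\beta\le\beta_j(\alpha)$, and part 2 covers larger $\beta$.
\end{proof}

\section{Discussion}\label{sec:disc}

The thresholds of $\ell_2/\ell_1$-optimization saturate as the blocks grow, whereas those of polynomial-time recovery keep rising. Every $\beta<\alpha$ is attainable with polynomially long blocks, even for vectors that depend on the matrix. When $\alpha\le1/2$, the restrictions involving $1-\alpha$ in Theorem \ref{thm:main} hold automatically. In the low-degree sense, the threshold then jumps at each $d=n^{j-3/2}$ and equals $\beta_j(\alpha)$ until $d=n^{j-1}$.

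For unique recovery one also needs $\beta\le\alpha/2$. Substituting $\beta=\alpha/2$ in (\ref{eq:cond}) shows that $\beta_2(\alpha)\ge\alpha/2$ exactly when $\alpha\ge(9-\sqrt{17})/16\approx0.305$. Hence, for every $\alpha\in(0,1)$ and $n^{1/2+\epsilon}\le d\le n^{1-\epsilon}$, the algorithm attains the strong threshold
\[
\min\{\alpha/2,\ \beta_2(\alpha)\}.
\]
Above this value, either uniqueness fails or the parameters are low-degree hard.

The upper bounds are theorems about low-degree tests. They are evidence against general algorithms rather than a proof, and the low-degree criterion is known to mispredict some problems \cite{JV}. They concern decoders that tolerate an arbitrarily small constant deviation from sparsity, as the search in Lemma \ref{lem:search} does. The algorithm is not practical, and the compactness argument gives no explicit bound on its constants.

We have not determined the threshold for $n^{j-1}<d<n^{j-1/2}$, where for $\alpha\le1/2$ our results place it between $\beta_j$ and $\beta_{j+1}^-$. Nor do we claim optimality when $\alpha+\beta>1$. These two ranges are the natural next questions.

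\end{document}
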